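# Fractional-order population models with monotone loss rates as interior-point methods for monotone inclusions

Claude

*Autonomous unpublished manuscript*

**MSC:** 34A08, 47H05, 90C51, 92D25

**Keywords:** Monotone inclusion; Caputo derivative; Central path; Lotka–Volterra system; Replicator dynamics; Final size

## Abstract

Izuchukwu et al. recently associated a monotone inclusion with a fractional-order lung cancer model. We ask whether a fractional population model solves such an inclusion by itself, and which solution it selects. We study Caputo systems $D^\gamma x_i=-x_iF_i(x)$ with $0<\gamma<1$ and positive initial data, on the orthant or on a product of simplices $\Omega$. The map $F$ is locally Lipschitz and monotone, and $0\in F(e)+N_\Omega(e)$ is assumed solvable. Every trajectory then approaches the solution set. It converges if and only if a weighted logarithmic-barrier central path converges, and the two limits agree. In particular, the limit does not depend on $\gamma$. Convergence holds if $F$ is analytic or semialgebraic. It also holds under strict complementarity, where the limit is an explicit weighted analytic centre, but it can fail in general. As consequences, fractional replicator dynamics converge in every zero-sum matrix game with duality gap $O(t^{-\gamma})$, and the final size of the fractional Kermack–McKendrick epidemic solves a quadratic equation. The lung cancer model is covered in two regimes in which its immune variable decouples.

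## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be closed and convex, with normal cone $N_\Omega$, and let $F:\Omega\to\mathbb R^n$ be monotone. Consider the problem

$$\text{find } e\in\Omega \text{ such that } 0\in F(e)+N_\Omega(e). \tag{1.1}$$

If $\Omega=\mathbb R^n_+$ and $F_i$ is the net per-capita loss rate of species $i$, the solutions of (1.1) are the equilibria that no absent species can invade. If $\Omega$ is a product of simplices and $F$ lists the losses in a game, they are the Nash equilibria. In both cases the associated fractional-order model is

$$D^\gamma x_i(t)=-x_i(t)F_i(x(t)),\qquad x(0)=a,\qquad 0<\gamma<1, \tag{1.2}$$

where $D^\gamma$ is the Caputo derivative.

Izuchukwu et al. [1] attach an inclusion of the form (1.1) to a Caputo model of lung cancer, and use a splitting method to study how the outcome depends on $\gamma$. This suggests a question about the model itself. *Does (1.2) solve (1.1), and if there are many solutions, which one does it select?*

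For $\gamma=1$ the first part has a negative answer. Conservative predator–prey systems have closed orbits [2], and replicator dynamics are recurrent in zero-sum games with an interior equilibrium [3]. Convergence is known under additional structure, for example when $F$ is a gradient [4].

For $\gamma<1$, linearization shows that the predator–prey and rock–paper–scissors equilibria are locally attracting [5,6]. Domains of attraction were explored numerically in [7], and the local rate $t^{-\gamma}$ was proved in [8]. Global results usually apply the Volterra-type Lyapunov inequality of [9] at a fixed equilibrium. Convexity inequalities of this kind are also used for periodic Lotka–Volterra solutions in [10]. Such an inequality does not by itself give convergence when $F$ is skew, and it does not identify a limit among non-isolated equilibria.

The theory of Volterra equations with accretive operators [11] does not apply either, since $x\mapsto(x_iF_i(x))_i$ need not be monotone. Even for the fractional Kermack–McKendrick model, the survey [12] notes that the classical calculation is obstructed by a quotient of the form $D^\gamma u/u$.

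We show that the long-time behaviour of (1.2) is governed by the *central path*

$$F_i(z^\varepsilon)=\varepsilon\Big(\frac{a_i}{z_i^\varepsilon}-1\Big),\qquad \varepsilon=\frac{t^{-\gamma}}{\Gamma(1-\gamma)}. \tag{1.3}$$

The memory of the initial state acts as a logarithmic barrier whose weights are the initial populations. Suppose that $F$ is locally Lipschitz and monotone, $a>0$, and (1.1) is solvable. We prove the following.

1. The distance from $x(t)$ to the solution set tends to zero (Theorem 3.3).
2. The trajectory converges if and only if $z^\varepsilon$ converges as $\varepsilon\downarrow0$, and the limits coincide (Theorem 3.7).
3. This happens for analytic or semialgebraic $F$. It also happens under strict complementarity, where the limit and the extinction laws are explicit (Theorem 3.8). It can fail otherwise (Appendix A).
4. For affine rates with strict complementarity, the distance to the solution set has exact order $t^{-\gamma}$, unless $a$ is a solution (Theorem 3.9).

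We know of no earlier link between Caputo dynamics and the central path. The facts about the path itself are essentially classical. Its limit under strict complementarity goes back to McLinden [13], the definability argument for its convergence appears in [14], and non-convergent paths were built in [15]. Relations between central paths and *ordinary* gradient flows are studied in [4,16].

## 2. Preliminaries

Products, quotients, logarithms and inequalities of vectors are taken coordinatewise. The letters $C,c$ denote positive constants that do not depend on time. Throughout, $0<\gamma<1$ and

$$k(t)=\frac{t^{-\gamma}}{\Gamma(1-\gamma)},\qquad \mathcal I^\gamma g(t)=\frac1{\Gamma(\gamma)}\int_0^t(t-s)^{\gamma-1}g(s)\,ds .$$

**Definition 2.1.** Let $\mathcal A$ be the class of continuous functions $u$ on $[0,\infty)$ that are locally Lipschitz on $(0,\infty)$ and satisfy $|u'(t)|\le C_Tt^{\gamma-1}$ a.e. on each interval $(0,T]$. For $u\in\mathcal A$, the Caputo derivative is $D^\gamma u=k*u'$.

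The class $\mathcal A$ is stable under composition with locally Lipschitz maps. For $u\in\mathcal A$ we have $\mathcal I^\gamma D^\gamma u=u-u(0)$ and $\int_0^tD^\gamma u=(k*(u-u(0)))(t)$. Integration by parts gives, for every $t>0$,

$$D^\gamma u=k\,[\,u-u(0)+\mathcal Lu\,],\qquad \mathcal Lu(t):=\gamma\int_0^1\frac{u(t)-u(rt)}{(1-r)^{1+\gamma}}\,dr. \tag{2.1}$$

A change of variables gives

$$\mathcal I^\gamma(kg)(t)=\mathcal Mg(t):=\int_0^1g(rt)\,b(r)\,dr,\qquad b(r)=\frac{\sin\pi\gamma}{\pi}\,r^{-\gamma}(1-r)^{\gamma-1}. \tag{2.2}$$

Here $b$ is a probability density with a positive lower bound. The operator $k\mathcal L$ is the censored derivative of Du, Toniazzi and Xu [17], who also use $\mathcal M$.

Let $\Phi$ be convex and differentiable on an open convex set containing the range of $u$. Put $\Delta_\Phi(p,q)=\Phi(p)-\Phi(q)-\langle\nabla\Phi(q),p-q\rangle\ge0$. Then (2.1) gives the well-known inequalities (compare [9,18])

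$$\mathcal L\Phi(u)\le\langle\nabla\Phi(u),\mathcal Lu\rangle, \tag{2.3}$$

$$D^\gamma\Phi(u)(t)\le\langle\nabla\Phi(u(t)),D^\gamma u(t)\rangle-\frac{\gamma}{\Gamma(1-\gamma)}\int_0^t\frac{\Delta_\Phi(u(s),u(t))}{(t-s)^{1+\gamma}}\,ds. \tag{2.4}$$

For $x>0$ and $p\ge0$, the relative entropy is

$$H(x,p)=\sum_i\Big(x_i-p_i+p_i\log\frac{p_i}{x_i}\Big)\ \ge\ \sum_i(\sqrt{x_i}-\sqrt{p_i})^2, \tag{2.5}$$

with $0\log0=0$. It is jointly convex, with $\nabla_xH=1-p/x$ and, for $p>0$, $\nabla_pH=\log(p/x)$.

**Lemma 2.2.** *Let $u\in\mathcal A$ satisfy $0\le u\le M$ and $D^\gamma u\le0$. If $T^{-1}\int_0^Tu\to0$ as $T\to\infty$, then $u(t)\to0$.*

**Proof.** Suppose that $u(t_j)\ge\ell>0$ with $t_j\to\infty$. Let $\tau_j$ maximize $u(t)-2M(t_j-t)/t_j$ on $[0,t_j]$. Then $\tau_j\ge t_j/2$, $u(\tau_j)\ge\ell$, and $u(\tau_j)-u(r\tau_j)\ge-2M(1-r)$ for $0<r<1$. By (2.1), for each $\delta\in(0,1)$,

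$$0\ge-M-\frac{2M\gamma}{1-\gamma}+\gamma\int_0^{1-\delta}\frac{\ell-u(r\tau_j)}{(1-r)^{1+\gamma}}\,dr .$$

The last term tends to $\ell(\delta^{-\gamma}-1)$ as $j\to\infty$. For small $\delta$ this is a contradiction. □

**Lemma 2.3.** *Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz and supported in $[\frac12,1]$. For scalar $u\in\mathcal A$, $T>0$ and $m\in\mathbb R$,*

$$\Big|\int_0^1\psi(\tau)\,(\mathcal Lu)(T\tau)\,d\tau\Big|\le C_\gamma\operatorname{Lip}(\psi)\int_0^1|u(T\tau)-m|\,d\tau .$$

**Proof.** By Fubini's theorem and a change of variables, the integral on the left equals

$$\int_0^1(u(T\tau)-m)\ \gamma\int_0^1\frac{\psi(\tau)-r^{-1}\psi(\tau/r)}{(1-r)^{1+\gamma}}\,dr\,d\tau .$$

For $r\ge\frac12$, the numerator is at most $C\operatorname{Lip}(\psi)(1-r)$ in modulus. For $r<\frac12$, the denominator is bounded below, $|\psi|\le\operatorname{Lip}(\psi)$, and $\psi(\tau/r)$ vanishes unless $\tau\le r\le2\tau$. Hence the inner integral is bounded in modulus by $C_\gamma\operatorname{Lip}(\psi)$. □

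The next lemma is a variant of the linearization argument in [8].

**Lemma 2.4.** *Let $J$ be an invertible matrix whose eigenvalues have nonpositive real parts. Let $v\in\mathcal A$ satisfy $D^\gamma v=Jv+\rho$, where $\rho$ is continuous on $[0,\infty)$ and $\rho=o(|v|)$ as $t\to\infty$. Then $v(t)/k(t)\to-J^{-1}v(0)$.*

**Proof.** Variation of constants gives $v=E_\gamma(t^\gamma J)v(0)+G*\rho$, where $G(t)=t^{\gamma-1}E_{\gamma,\gamma}(t^\gamma J)$ and $E_\gamma$, $E_{\gamma,\gamma}$ are Mittag-Leffler functions. The spectrum of $J$ lies in the sector $|\arg\zeta|>\gamma\pi/2$. The standard expansions in this sector [19, Section 1.2] and Cauchy's formula yield

$$E_\gamma(t^\gamma J)=-k(t)J^{-1}+O(t^{-2\gamma}),\qquad |G(t)|\le Ct^{\gamma-1}(1+t)^{-2\gamma}.$$

Put $\omega(t)=(1+t)^{-\gamma}$. Splitting the convolution at $t/2$ shows that $|G|*\omega\le C_0\omega$. Any bounded time interval contributes only $O(t^{-1-\gamma})$ to $G*\rho$.

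For large $t$ we have $|\rho|\le|v|/(2C_0)$. Thus $m(T)=\sup_{[0,T]}|v|/\omega$ satisfies $m(T)\le C+m(T)/2$, and so $v=O(\omega)$. It follows that $\rho=o(\omega)$ and $G*\rho=o(\omega)$. □

## 3. Description of the central path and convergence analysis

We work under the following conditions.

**Assumption 3.1.**

(a) Either $\Omega=\mathbb R^n_+$, or the indices are partitioned into blocks $\Lambda$ and $\Omega=\{x\ge0:\sum_{i\in\Lambda}x_i=1\text{ for all }\Lambda\}$.

(b) $F:\Omega\to\mathbb R^n$ is locally Lipschitz and monotone. In the simplex case, $\sum_{i\in\Lambda}x_iF_i(x)=0$ for every block $\Lambda$ and every $x\in\Omega$.

(c) $a\in\Omega$ and $a>0$.

The normalization in (b) is obtained by subtracting the mean loss in each block. This changes neither monotonicity on $\Omega$ nor problem (1.1), and it turns (1.2) into the replicator equation.

In both cases the solution set of (1.1) is

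$$\mathcal S=\{e\in\Omega:F(e)\ge0,\ \langle F(e),e\rangle=0\}=\{e\in\Omega:\langle F(p),p-e\rangle\ge0\ \ \forall p\in\Omega\}.$$

The second description is Minty's lemma, and it shows that $\mathcal S$ is closed and convex. Define

$$B=\{i:e_i>0\text{ for some }e\in\mathcal S\},\qquad Z=\{i:F_i(e)>0\text{ for some }e\in\mathcal S\}.$$

Monotonicity gives $\langle F(e),e'\rangle=0$ for all $e,e'\in\mathcal S$, so $B\cap Z=\emptyset$. If $\mathcal S\ne\emptyset$, then by convexity some solution has support $B$. *Strict complementarity* means that $B\cup Z=\{1,\dots,n\}$.

**Lemma 3.2.** *Under Assumption 3.1, system (1.2) has a unique global solution in $\Omega$. It is positive, belongs to $\mathcal A$, and satisfies*

$$D^\gamma H(x,p)\le\langle F(x),p-x\rangle\le\langle F(p),p-x\rangle\qquad\forall p\in\Omega. \tag{3.1}$$

*If $x$ is bounded, then $x_i(t)\ge c(1+t)^{-\gamma}$ for every $i$.*

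**Proof.** Let $f(x)=-xF(x)$, extended to $\mathbb R^n$ by composition with the projection onto $\Omega$. The equation $x=a+\mathcal I^\gamma f(x)$ has a unique maximal continuous solution, which is global unless it becomes unbounded in finite time [20, Chapter 12]. On compact intervals,

$$|x(t+s)-x(t)|\le Cst^{\gamma-1}+C\,\mathcal I^\gamma|x(\cdot+s)-x|(t).$$

Iterating this inequality gives the regularity required in Definition 2.1.

In the simplex case the block sums of $f$ vanish, so the block sums of $x$ remain equal to one. Suppose that $t_0$ is the first time at which some coordinate $x_i$ vanishes. Then $f_i(x(t_0))=0$, whereas (2.1) gives $D^\gamma x_i(t_0)<0$. Hence $x$ stays positive and in $\Omega$.

Inequality (3.1) follows from (2.4) and monotonicity. On the orthant, the choice $p=0$ gives $D^\gamma\sum x_i\le|F(0)|\sum x_i$, which excludes blow-up.

Finally, suppose that $|F(x(t))|\le M$ for all $t$, and let $\tau$ minimize $x_i$ on $[0,t]$. If $\tau>0$, then $\mathcal Lx_i(\tau)\le0$, so $-Mx_i(\tau)\le k(\tau)(x_i(\tau)-a_i)$. Therefore $x_i(t)\ge a_ik(t)/(M+k(t))$. This bound also holds if $\tau=0$. □

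**Theorem 3.3.** *Under Assumption 3.1, $x$ is bounded if and only if $\mathcal S\neq\emptyset$. In that case $\operatorname{dist}(x(t),\mathcal S)\to0$, and $\inf_tx_i(t)>0$ for every $i\in B$.*

**Proof.** If $e\in\mathcal S$, then (3.1) gives $D^\gamma H(x,e)\le0$, and hence $H(x(t),e)\le H(a,e)$. Thus $x$ is bounded, and its coordinates in $B$ are bounded away from zero.

Now suppose that $x$ is bounded. Put $X_T(\tau)=x(T\tau)$, and let $X$ be a weak cluster point of $X_T$ in $L^2(0,1)$ as $T\to\infty$. Fix $p\in\Omega$. Lemma 3.2 gives $0\le H(x(t),p)\le C\log(2+t)$, so

$$\Big|\int_{\alpha T}^{\beta T}D^\gamma H(x,p)\,dt\Big|\le CT^{1-\gamma}\log(2+T),\qquad 0\le\alpha<\beta\le1 .$$

Integrate (3.1) over $[\alpha T,\beta T]$, divide by $T$, and pass to the limit. This gives $\int_\alpha^\beta\langle F(p),p-X\rangle\,d\tau\ge0$. Using a countable dense set of points $p$, we conclude that $X(\tau)\in\mathcal S$ a.e. In particular, $\mathcal S\ne\emptyset$.

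We next show that these cluster points are strong. For $i\notin B$, the bounded nonnegative functions $X_{T,i}$ tend weakly to zero, and hence also in $L^2$. For the other coordinates, take $e\in\mathcal S$ with support $B$ and put $\Phi=H(\cdot,e)$. Since $x$ is bounded, $\Delta_\Phi(x(s),x(t))\ge c|x_B(s)-x_B(t)|^2$. Integrating (2.4) and using $\langle F(x),e-x\rangle\le0$, we obtain

$$c\int_0^T\!\!\int_0^t\frac{|x_B(t)-x_B(s)|^2}{(t-s)^{1+\gamma}}\,ds\,dt\le-\int_0^TD^\gamma H(x,e)\,dt\le CT^{1-\gamma}.$$

After rescaling, this bounds $X_{T,B}$ in the Sobolev space $W^{\gamma/2,2}(0,1)$, which embeds compactly in $L^2(0,1)$.

For $y>0$ define $W(y)=\min_{e\in\mathcal S}H(y,e)$. The function $W(x(t))$ is bounded. Every sequence $T\to\infty$ has a subsequence along which $X_T\to X$ a.e., with $X(\tau)\in\mathcal S$ a.e. Along this subsequence, $W(X_T)\le H(X_T,X)\to0$ a.e. Consequently, $T^{-1}\int_0^TW(x(t))\,dt\to0$.

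The function $W$ is convex because $H$ is jointly convex. At any point $y$, it is touched from above by the smooth function $H(\cdot,e)$, where $e$ is a minimizer. Hence $W$ is differentiable, with $\nabla W(y)=1-e/y$. By (2.4), with $e$ a minimizer at $x(t)$,

$$D^\gamma W(x)(t)\le\langle F(x(t)),e-x(t)\rangle\le0 .$$

Lemma 2.2 now gives $W(x(t))\to0$, and (2.5) completes the proof. □

From here on, we assume that $\mathcal S\ne\emptyset$.

**Definition 3.4.** For $\varepsilon>0$, let $z^\varepsilon$ be the positive point of $\Omega$ satisfying $F(z^\varepsilon)=\varepsilon(a/z^\varepsilon-1)$. Put $z(t)=z^{k(t)}$ and $z(0)=a$.

**Description of the path.** The point $z^\varepsilon$ solves (1.1) after the barrier $\varepsilon\varphi$ has been added, where $\varphi(p)=\sum(p_i-a_i\log p_i)$. The curve $\varepsilon\mapsto z^\varepsilon$ does not involve $\gamma$. By (2.1), the trajectory and the path satisfy

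$$F(x)=k\Big(\frac{a-\mathcal Lx}{x}-1\Big),\qquad F(z)=k\Big(\frac az-1\Big). \tag{3.2}$$

These equations differ only in the term $\mathcal Lx$.

**Lemma 3.5.** *The point $z^\varepsilon$ exists and is unique. For every $e\in\mathcal S$,*

$$\sum_i\Big(z_i^\varepsilon+\frac{a_ie_i}{z_i^\varepsilon}+\frac{a_iF_i(e)}{F_i(z^\varepsilon)+\varepsilon}\Big)\le\sum_i(a_i+e_i). \tag{3.3}$$

*The path is bounded, and its cluster points as $\varepsilon\downarrow0$ lie in $\mathcal S$. Moreover, $z\in\mathcal A$ and*

$$|z(t)-z(rt)|+|\log z(t)-\log z(rt)|\le C\log(1/r),\qquad t>0,\ 0<r<1. \tag{3.4}$$

**Proof.** Fix $e\in\mathcal S$ and $M>\sum(a_i+e_i)$, and let $\Omega_M=\{p\in\Omega:\sum p_i\le M\}$. The continuous map

$$u\mapsto\operatorname*{argmin}_{p\in\Omega_M}\big\{\varepsilon\varphi(p)+\tfrac12|p-u+F(u)|^2\big\}$$

has a fixed point $z>0$, by Brouwer's theorem. This point satisfies $\langle F(z)+\varepsilon\nabla\varphi(z),p-z\rangle\ge0$ for all $p\in\Omega_M$.

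Taking $p=e$ and using $\langle F(z),e-z\rangle\le0$ gives $\sum z_i\le\sum(a_i+e_i)<M$. Thus $F(z)+\varepsilon\nabla\varphi(z)$ vanishes in the orthant case, and is constant on each block in the simplex case. Pairing with $z$ on a block shows that the constant is zero. This proves existence.

Inequality (3.3) is $\langle F(z^\varepsilon)-F(e),z^\varepsilon-e\rangle\ge0$ divided by $\varepsilon$, because $z_i^\varepsilon/\varepsilon=a_i/(F_i(z^\varepsilon)+\varepsilon)$. All terms on its left side are nonnegative, so the path is bounded. The cluster points lie in $\mathcal S$ because $F(z^\varepsilon)\ge-\varepsilon$ and $\langle F(z^\varepsilon),z^\varepsilon\rangle=O(\varepsilon)$.

Let $z,z'$ correspond to $\varepsilon,\varepsilon'$, and put $\rho=(z-z')/\sqrt{zz'}$. Then $|\log(z_i/z_i')|\le|\rho_i|$ and $\sqrt{z_i/z_i'}\le1+|\rho_i|$. Monotonicity gives

$$\sum_ia_i\rho_i^2\le\Big(1-\frac{\varepsilon'}\varepsilon\Big)\sum_i(a_i-z_i')\frac{z_i-z_i'}{z_i'}\le\Big|1-\frac{\varepsilon'}\varepsilon\Big|\,|a-z'|\,|\rho|(1+|\rho|).$$

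For $\varepsilon'=\varepsilon$, this proves uniqueness. For $\varepsilon'/\varepsilon$ close to one, it gives $|\log z-\log z'|\le C|1-\varepsilon'/\varepsilon|\,|a-z'|$.

Finally, $a-z^\varepsilon=z^\varepsilon F(z^\varepsilon)/\varepsilon$, so $|a-z(t)|\le C\min\{1,t^\gamma\}$. Therefore $|t(\log z)'(t)|\le C\min\{1,t^\gamma\}$ a.e., which proves the remaining assertions. □

The next lemma is the central estimate. It measures the entropy against the moving point $z(t)$ instead of a fixed equilibrium.

**Lemma 3.6.** *Define*

$$h=H(x,z),\qquad R=\sum_ia_i\frac{(x_i-z_i)^2}{x_iz_i},\qquad \eta=\sum_i\frac{(\mathcal Lz_i)^2}{a_i}.$$

*There is $c\in(0,1)$ such that*

$$R\le-\langle1-z/x,\mathcal Lx\rangle, \tag{3.5}$$

$$h\le(1-c)\mathcal Mh+\tfrac12\mathcal M\eta,\qquad \mathcal MR\le2\mathcal Mh+\mathcal M\eta. \tag{3.6}$$

*The functions $\eta$, $h$ and $T^{-1}\int_0^TR$ are bounded.*

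**Proof.** Substituting (3.2) into $\langle F(x)-F(z),x-z\rangle\ge0$ gives (3.5). Put $w=\log(x/z)$, so that

$$R=\sum_ia_i(2\cosh w_i-2)\ge\sum_ia_iw_i^2 .$$

Apply (2.3) to the jointly convex function $H$. Together with (3.5) and Young's inequality, this gives

$$\mathcal Lh\le\langle1-z/x,\mathcal Lx\rangle-\langle w,\mathcal Lz\rangle\le-\tfrac12R+\tfrac12\eta .$$

Since $h\in\mathcal A$ and $h(0)=0$, formula (2.1) yields $D^\gamma h\le k(h-\frac12R+\frac12\eta)$. Applying $\mathcal I^\gamma$ and using (2.2), we obtain

$$h\le\mathcal M\big(h-\tfrac12R+\tfrac12\eta\big).$$

Moreover, $h=\sum z_i(\exp w_i-1-w_i)\le\sum z_i(2\cosh w_i-2)\le CR$, because $z$ is bounded. These two estimates give (3.6).

By (3.4), $\eta$ is bounded. Taking suprema over $[0,T]$ in (3.6) gives $h\le\sup\eta/(2c)$. Finally, $T^{-1}\int_0^TR\le C\mathcal MR(T)$, since $b$ is bounded below. □

**Theorem 3.7.** *Let Assumption 3.1 hold and let $\mathcal S\ne\emptyset$. Then $x(t)$ converges as $t\to\infty$ if and only if $z^\varepsilon$ converges as $\varepsilon\downarrow0$. In that case the limits coincide, and*

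$$\lim_{T\to\infty}\frac1T\int_0^T\sum_i\Big(\frac{x_i(t)}{z_i(t)}+\frac{z_i(t)}{x_i(t)}-2\Big)\,dt=0. \tag{3.7}$$

*In particular, convergence for one order $\gamma\in(0,1)$ implies convergence for every such order, to the same point.*

**Proof.** Suppose that $z$ converges. By (3.4) and dominated convergence, $\eta(t)\to0$. For bounded $g$ we have $\limsup\mathcal Mg\le\limsup g$. Hence (3.6) gives $\limsup h\le(1-c)\limsup h$, so $h\to0$. By (2.5), $x-z\to0$. The second inequality in (3.6) gives (3.7).

Conversely, suppose that $x(t)\to x^\infty$. Concavity of the logarithm gives $\mathcal Lx_i/x_i\le\mathcal L\log x_i$. Thus (3.5) implies

$$R\le\sum_i\big(-\mathcal Lx_i+z_i\,\mathcal L\log x_i\big).$$

Let $\psi$ be a tent function supported on $[\frac12,1]$. Evaluate this inequality at $T\tau$ and integrate against $\psi(\tau)$. By (3.4), the function $\psi(\tau)z_i(T\tau)$ has Lipschitz constant at most $Cz_i(T)$. Lemma 2.3 therefore gives, for arbitrary constants $m_i$,

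$$\int_0^1\psi(\tau)R(T\tau)\,d\tau\le C\sum_i\int_0^1\Big(|x_i(T\tau)-x_i^\infty|+z_i(T)\,|\log x_i(T\tau)-m_i|\Big)\,d\tau .$$

The first terms tend to zero as $T\to\infty$. For $i\in B$, take $m_i=\log x_i^\infty$, which is finite by Theorem 3.3. The second term then tends to zero as well.

For $i\notin B$, take $m_i=\log z_i(T)$. By (3.4),

$$|\log x_i(T\tau)-m_i|\le C\sqrt{R(T\tau)}+C\log(1/\tau),$$

and the integral of the right side is bounded by Lemma 3.6. Also $z_i(T)\to0$, because the cluster points of $z$ lie in $\mathcal S$.

Hence $\int\psi(\tau)R(T\tau)\,d\tau\to0$. Since $|x-z|^2\le CR$, it follows that $\int\psi(\tau)|z(T\tau)-x^\infty|^2d\tau\to0$. The functions $\tau\mapsto z(T\tau)$ are uniformly Lipschitz on $[\frac12,1]$, so $z(3T/4)\to x^\infty$. □

**Theorem 3.8.** *Let Assumption 3.1 hold and let $\mathcal S\neq\emptyset$.*

(i) *Under strict complementarity, $x(t)$ converges to the unique maximizer $e^\dagger$ over $\mathcal S$ of*

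$$\Psi(e)=\sum_{i\in B}a_i\log e_i+\sum_{i\in Z}a_i\log F_i(e)-\sum_ie_i, \tag{3.8}$$

*where $\log0=-\infty$. For every $i\in Z$,*

$$x_i(t)\sim\frac{a_i}{F_i(e^\dagger)}\,\frac{t^{-\gamma}}{\Gamma(1-\gamma)}. \tag{3.9}$$

(ii) *If $F$ is semialgebraic, or real analytic near $\Omega$, then $z^0=\lim_{\varepsilon\downarrow0}z^\varepsilon$ exists, and $|x(t)-z^0|=O(t^{-\theta})$ for some $\theta>0$. Strict complementarity is not required.*

**Proof.** (i) Let $\bar z\in\mathcal S$ be a cluster point of the path. By (3.3), $\bar z_i>0$ on $B$ and $F_i(\bar z)>0$ on $Z$. Pass to the limit in (3.3), using the fact that $B$ and $Z$ partition the indices. For every $e\in\mathcal S$ we obtain

$$\sum_{i\in B}a_i\Big(\frac{e_i}{\bar z_i}-1\Big)+\sum_{i\in Z}a_i\Big(\frac{F_i(e)}{F_i(\bar z)}-1\Big)-\sum_i(e_i-\bar z_i)\le0 .$$

Since $\log s<s-1$ for $s\ne1$, this gives $\Psi(e)<\Psi(\bar z)$ unless $e=\bar z$. The cluster point is therefore unique, and Theorem 3.7 applies. Formula (3.9) is Lemma 2.4 with $v=x_i$ and $J=-F_i(e^\dagger)$.

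(ii) The graph of $z^\varepsilon$ over $0<\varepsilon<1$ is a bounded semialgebraic or semianalytic set. A bounded function of one variable with such a graph has a limit at $0$ and approaches it at a power rate [21]. Thus $|z(t)-z^0|\le Ct^{-q}$ for all $t>0$ and some $q\in(0,1)$.

Put $\alpha=(1-\gamma)/2$. Interpolating this bound with (3.4) gives

$$|z(t)-z(rt)|\le C\big(\log(1/r)\big)^{1-\alpha}(rt)^{-\alpha q}.$$

The right side is integrable against $(1-r)^{-1-\gamma}$, so $\eta(t)\le Ct^{-2\alpha q}$. Choose $\theta\in(0,\alpha q]$ so small that

$$c_1:=(1-c)\int_0^1r^{-2\theta}b(r)\,dr<1 .$$

Since $\eta$ is bounded, we also have $\eta(t)\le Ct^{-2\theta}$. By (3.6), the quantity $m(T)=\sup_{t\le T}t^{2\theta}h(t)$ satisfies $m(T)\le c_1m(T)+C$. Hence $|x-z|^2\le Ch=O(t^{-2\theta})$. □

We say that the rates are *affine* if $F$ is affine or, in the simplex case, is the normalization of an affine map.

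**Theorem 3.9.** *Let Assumption 3.1 hold with affine rates, $\mathcal S\neq\emptyset$ and strict complementarity. If $a\notin\mathcal S$, then for all large $t$,*

$$c\,t^{-\gamma}\le\operatorname{dist}(x(t),\mathcal S)\le C\,t^{-\gamma}.$$

**Proof.** Write $e=e^\dagger$ and $f(x)=-xF(x)$. Let $V$ be the linear space parallel to the affine hull of $\Omega$, and let $J=f'(e):V\to V$. Then

$$(Ju)_i=-F_i(e)u_i\quad(i\in Z),\qquad (Ju)_i=-e_i\,(F'(e)u)_i\quad(i\in B).$$

The subspace $V_B=\{u\in V:u_Z=0\}$ is invariant, and the eigenvalues of $J$ on $V/V_B$ are negative. For $u\in V_B$, monotonicity gives

$$\sum_{i\in B}u_i(Ju)_i/e_i=-\langle F'(e)u,u\rangle\le0 .$$

Hence all eigenvalues of $J$ have nonpositive real parts, and zero, if present, is semisimple. In particular, $V=\ker J\oplus\operatorname{ran}J$.

If $Ju=0$, then $u_Z=0$ and $(F'(e)u)_B=0$. This implies $F_B(e+u)=0$. On the orthant the implication is immediate. On simplices, the differences $F_i-F_j$ within a block are affine, so they vanish at $e+u$ for $i,j\in B$. The normalization then forces the common value to be zero. Thus $e+u\in\mathcal S$ for all small $u\in\ker J$.

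Let $Q$ be the projection onto $\operatorname{ran}J$ along $\ker J$, and put $v=Q(x-e)$. For large $t$ we have $x-v\in\mathcal S$, and therefore

$$f(x)=f(x)-f(x-v)=Jv+o(|v|).$$

Lemma 2.4, applied on $\operatorname{ran}J$ to $D^\gamma v=Qf(x)$, shows that $v/k$ converges. This proves the upper bound, and it also shows that $f(x)/k$ converges.

Since $x-a=\mathcal M(f(x)/k)$, the limit of $f(x)/k$ is $e-a\neq0$. The map $f$ is locally Lipschitz and vanishes on $\mathcal S$, so $|f(x)|\le C\operatorname{dist}(x,\mathcal S)$. This gives the lower bound. □

## 4. Applications

### 4.1. Lotka–Volterra systems and zero-sum games

**Corollary 4.1.** *Let $F(x)=Ax+q$ on $\mathbb R^n_+$, and suppose that $\Xi A+A^{\mathsf T}\Xi$ is positive semidefinite for some positive diagonal matrix $\Xi$. If (1.1) is solvable, then every positive solution of (1.2) converges to a solution of (1.1), and the limit is independent of $\gamma\in(0,1)$. Otherwise every positive solution is unbounded.*

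**Proof.** In the variables $\Xi x$, the loss rates are affine and monotone. Apply Theorems 3.3 and 3.8(ii). □

Next, let $u,v$ be mixed strategies in a zero-sum game with matrix $A$, where the row player minimizes. The fractional replicator dynamics are

$$D^\gamma u_i=u_i\big(u^{\mathsf T}Av-(Av)_i\big),\qquad D^\gamma v_j=v_j\big((A^{\mathsf T}u)_j-u^{\mathsf T}Av\big). \tag{4.1}$$

**Corollary 4.2.** *For every matrix $A$, every $\gamma\in(0,1)$ and all fully mixed initial strategies, the solution of (4.1) converges to the Nash equilibrium that maximizes (3.8). Moreover,*

$$\max_j(A^{\mathsf T}u(t))_j-\min_i(Av(t))_i=O(t^{-\gamma}).$$

**Proof.** The rates are the normalization of the skew linear map $(u,v)\mapsto(Av,-A^{\mathsf T}u)$. By the Goldman–Tucker theorem [22], there is an equilibrium in which every pure strategy is either played or strictly suboptimal. This is strict complementarity, so Theorems 3.8(i) and 3.9 apply. The duality gap is Lipschitz and vanishes on $\mathcal S$. If the initial pair is already an equilibrium, the solution is constant. □

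### 4.2. The lung cancer model and the final-size relation

The model of [1] describes primary tumour cells $N$, immune cells $I$ and metastatic cells $P$, all initially positive:

$$\begin{aligned}D^\gamma N&=\lambda N(1-N/K)-\mu NP-\beta_1NI,\\ D^\gamma I&=\varphi_1I_0+\varphi_2N^2-\varphi_3I-\beta_2IP,\\ D^\gamma P&=\sigma NP-\delta P-\beta_3IP.\end{aligned} \tag{4.2}$$

Theorem 4.2 of [1] asserts that the right side of (4.2) is monotone. This cannot hold for positive parameters, since the derivative of the second component with respect to $I$ is $-\varphi_3-\beta_2P<0$. We do not use that assertion.

The full model does not satisfy Assumption 3.1 either. We treat two regimes in which the immune variable decouples:

- immune escape, $\beta_1=\beta_3=0$;
- a constant immune level $I\equiv I_0$, which occurs when $\varphi_2=\beta_2=0$ and $\varphi_1=\varphi_3$.

In both regimes, with $g=\lambda-\beta_1I_0$, $\kappa=\lambda/K$ and $d=\delta+\beta_3I_0$,

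$$D^\gamma N=N(g-\kappa N-\mu P),\qquad D^\gamma P=P(\sigma N-d). \tag{4.3}$$

**Corollary 4.3.** *Let $\mu,\sigma,d>0$, $\kappa\ge0$ and $0<\gamma<1$. Every positive solution of (4.3) converges, with the following limit.*

(i) *If $\sigma g>\kappa d$, the limit is $\big(d/\sigma,\,(g-\kappa d/\sigma)/\mu\big)$. This includes the conservative case $\kappa=0$.*

(ii) *If $\sigma g\le\kappa d$ and $(g,\kappa)\ne(0,0)$, the limit is $(g/\kappa,0)$ when $g>0$, and $(0,0)$ otherwise.*

(iii) *If $g=\kappa=0$, the limit is $(N_\infty,0)$, where*

$$N_\infty=\frac{m-\sqrt{m^2-4\sigma dN_0}}{2\sigma},\qquad m=\sigma N_0+\mu P_0+d. \tag{4.4}$$

*In this case $P(t)\sim P_0\,t^{-\gamma}\big/\big(\Gamma(1-\gamma)(d-\sigma N_\infty)\big)$.*

**Proof.** In the variables $x=(\sigma N,\mu P)$, the loss rates are $F(x)=(\kappa x_1/\sigma+x_2-g,\ d-x_1)$, and this map is monotone. In cases (i) and (ii), the complementarity conditions have the stated point as their only solution. Theorem 3.3 then applies.

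In case (iii), $\mathcal S=[0,d]\times\{0\}$, $B=\{1\}$ and $Z=\{2\}$. By Theorem 3.8(i), the number $s=\sigma N_\infty$ maximizes

$$\sigma N_0\log s+\mu P_0\log(d-s)-s$$

on $(0,d)$. The critical point equation is $s^2-ms+\sigma dN_0=0$, and only its smaller root lies in $(0,d)$. The asymptotic formula for $P$ is (3.9). □

## 5. Results and discussion

Case (iii) of Corollary 4.3 with $\mu=\sigma$ is the Kermack–McKendrick model, with susceptibles $N$ and infectives $P$. Formula (4.4) is therefore its final-size relation for every order $0<\gamma<1$. It replaces the transcendental relation that holds for $\gamma=1$.

As $P_0\downarrow0$, the right side of (4.4) tends to $\min\{N_0,d/\sigma\}$. A supercritical epidemic with a vanishingly small seed thus ends exactly at the herd-immunity threshold. For reproduction number $\sigma N_0/d=2$, the final susceptible fraction is $1/2$ for every $\gamma<1$, whereas it is about $0.203$ for $\gamma=1$.

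More generally, under the hypotheses of Theorem 3.8, the order affects the transient but has no effect on the limit as long as $\gamma<1$. Passing from $\gamma=1$ to any smaller order can change the outcome by a fixed amount. Formula (3.8) also shows that species which die out can influence the surviving community, through their initial sizes.

## 6. Conclusion and future research

Under Assumption 3.1, a Caputo population model approaches the solution set of its monotone inclusion whenever that set is nonempty. It selects a single solution exactly when the central path does.

Three questions remain open here. The first is whether the mean convergence in (3.7) always holds pointwise. The second is the optimal exponent $\theta$ in Theorem 3.8(ii). The third is the global behaviour of the fully coupled model (4.2).

## Appendix A. A monotone model whose trajectory does not converge

The following construction is in the spirit of [15]. Let $\chi$ be smooth with compact support in $(0,\infty)$ and $\chi(2)=1$. For small $\epsilon>0$, put

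$$m(s,\vartheta)=(1+s)^{-1/2}+\epsilon\,\chi(s)\sin\vartheta,\qquad U(x)=x_2^2\,m(x_1,\log x_2),$$

with $U(x_1,0)=0$. Take $\Omega=\mathbb R^2_+$ and

$$F=\nabla U=\big(x_2^2m_s,\ x_2(2m+m_\vartheta)\big).$$

This map is locally Lipschitz on $\Omega$. For $x_2>0$, the Hessian of $U$ is congruent to

$$\begin{pmatrix}m_{ss}&2m_s+m_{s\vartheta}\\ 2m_s+m_{s\vartheta}&2m+3m_\vartheta+m_{\vartheta\vartheta}\end{pmatrix}.$$

At $\epsilon=0$, this matrix has a positive diagonal and determinant $\frac12(1+s)^{-3}$. Since $\chi$ has compact support, the matrix remains positive definite for small $\epsilon$, and $2m+m_\vartheta>0$. Hence $F$ is monotone and $\mathcal S=\{x\in\Omega:x_2=0\}$.

Take $a=(1,6)$. Eliminating $\varepsilon$ from (1.3) gives

$$(6-z_2)\,m_s=(1/z_1-1)(2m+m_\vartheta)\qquad\text{at }(z_1,\log z_2).$$

Suppose that the path converges. Its limit is then $(s,0)$, with $s>0$ by (3.3). Since $\log z_2$ is continuous and tends to $-\infty$, it passes through every residue modulo $2\pi$ infinitely often. Therefore

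$$6\,m_s(s,\vartheta)=(1/s-1)(2m+m_\vartheta)(s,\vartheta)\qquad\text{for all }\vartheta .$$

The constant terms give $2s^2-3s-2=0$, so $s=2$. The coefficients of $\cos\vartheta$ then give $\chi(2)=0$, a contradiction. By Theorem 3.7, the solution of (1.2) starting from $(1,6)$ fails to converge for every $\gamma\in(0,1)$.

## References

[1] Izuchukwu C, Amilo D, Sadri K, Yao H-R, Yao J-C. Application of a reflected forward backward splitting method with momentum to a fractional-order lung cancer model. Commun Nonlinear Sci Numer Simul 2025;151:109055.

[2] Hofbauer J, Sigmund K. Evolutionary games and population dynamics. Cambridge University Press; 1998.

[3] Mertikopoulos P, Papadimitriou C, Piliouras G. Cycles in adversarial regularized learning. In: Proc. ACM-SIAM Symposium on Discrete Algorithms; 2018.

[4] Alvarez F, Bolte J, Brahic O. Hessian Riemannian gradient flows in convex programming. SIAM J Control Optim 2004;43:477–501.

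[5] Ahmed E, El-Sayed AMA, El-Saka HAA. Equilibrium points, stability and numerical solutions of fractional-order predator–prey and rabies models. J Math Anal Appl 2007;325:542–53.

[6] On differences between fractional and integer order differential equations for dynamical games. arXiv:0801.1560.

[7] Merrikh-Bayat F. More details on analysis of fractional-order Lotka–Volterra equation. arXiv:1401.0103.

[8] Cong ND, Tuan HT, Trinh H. On asymptotic properties of solutions to fractional differential equations. arXiv:1810.12520.

[9] Vargas-De-León C. Volterra-type Lyapunov functions for fractional-order epidemic systems. Commun Nonlinear Sci Numer Simul 2015;24:75–85.

[10] Positive periodic solutions of the fractional Lotka–Volterra system. arXiv:2612.21376.

[11] Clément P, Nohel JA. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. SIAM J Math Anal 1981;12:514–35.

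[12] Fractional and fractal extensions of epidemiological models. arXiv:2409.15333.

[13] McLinden L. An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem. Pacific J Math 1980;88:101–61.

[14] Graña Drummond LM, Peterzil Y. The central path in smooth convex semidefinite programs. Optimization 2002;51:207–33.

[15] Gilbert JC, Gonzaga CC, Karas E. Examples of ill-behaved central paths in convex optimization. Math Program 2005;103:63–94.

[16] Iusem AN, Svaiter BF, da Cruz Neto JX. Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds. SIAM J Control Optim 1999;37:566–88.

[17] Du Q, Toniazzi L, Xu Z. Censored stable subordinators and fractional derivatives. arXiv:1906.07296.

[18] Zacher R. Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients. J Math Anal Appl 2008;348:137–49.

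[19] Podlubny I. Fractional differential equations. Academic Press; 1999.

[20] Gripenberg G, Londen S-O, Staffans O. Volterra integral and functional equations. Cambridge University Press; 1990.

[21] van den Dries L, Miller C. Geometric categories and o-minimal structures. Duke Math J 1996;84:497–540.

[22] Goldman AJ, Tucker AW. Theory of linear programming. In: Linear inequalities and related systems. Princeton University Press; 1956, p. 53–97.
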